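# Request-Triggered Stochastic Gradient-Tracking for Nonconvex Optimization on Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**SUMMARY** We study the minimization of the average of $n$ nonconvex $\ell$-smooth costs from unbiased stochastic gradients of bounded variance. The directed network may change adversarially, provided that the links of each window of $\tau$ iterations form a strongly connected graph. The agents have indices, know $n$ and $\tau$, and share a random seed. They may exchange control messages of $O(n)$ numbers, independent of the costs, in both directions of a link; only transmissions of decision-sized vectors are counted. Let $\Delta$ bound the initial gap and let $N=\ell\Delta/\varepsilon^2\ge1$. We give a gradient-tracking method that reaches a mean squared gradient of $\varepsilon^2$ with $O(nN+n\log n)$ vector transmissions in the whole network, independently of $\tau$ and of the noise. A second setting of its parameters has linear speedup and uses $O(nN\log n)$ transmissions. For zero-respecting protocols, in high dimension and for $N$ above a constant multiple of $\log n$, the first count is optimal and a third setting has optimal iteration complexity. In the same class, triggers that ignore the current links need $\Theta(n^2\tau N)$ broadcasts against an adaptive network.

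***key words:*** *event-triggered communication, nonconvex stochastic optimization, time-varying directed network, message complexity*

## 1. Introduction

When a network of agents trains a large model, most of the traffic consists of vectors as long as the model itself. Event-triggered algorithms try to send such vectors only when they are needed. Ishikawa, Hayashi, and Takai [1] added threshold triggers to the stochastic gradient-tracking method of Xin, Khan, and Kar [2]. Their main theorem bounds the steady-state gradient error for smooth nonconvex costs. It requires a fixed graph with doubly stochastic weights, a step size limited by the spectral gap, and square-summable thresholds. The bound does not improve with the number $n$ of agents, and the saving in communication is shown only by experiment. They leave more general topologies as future work.

On fixed graphs, Lu and De Sa obtained nearly optimal iteration complexity [3]. Event-triggered stochastic methods were analyzed by Singh et al. [4] and Zhai et al. [5]. For time-varying doubly stochastic weights, Huang and Yuan gave nearly matching bounds in terms of the contraction factor [6], and recent analyses allow contraction over windows [7], [8].

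These guarantees are expensive when one knows only that each window of $\tau$ iterations is connected. Write $N=\ell\Delta/\varepsilon^2$ for the order of the number of gradient steps needed for accuracy $\varepsilon$. On undirected graphs, the known worst-case averaging time of doubly stochastic iterations is of order $n^2\tau$ [9]. The resulting bounds are no better than $n^2\tau N$ iterations and $n^3\tau N$ vector transmissions. On directed graphs, the worst-case constants of push-sum are exponential in $n\tau$ [10]. Push-sum underlies the stochastic method in [11]; see [12] for an event-triggered method on such graphs.

Another approach is to deliver every gradient to every agent by flooding [13] or network coding [14], [15]; the message cost of dissemination is studied in [16]. This takes order $n^2$ transmissions per gradient step even if none is wasted. Sampling the agents as in [17] lowers the count only to order $n^{3/2}$.

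We show that order $n$ transmissions per step suffice on every such network, as on a fixed path. We keep the smoothness and noise assumptions of [1]. In place of a weight matrix, we assume indexed agents who know $n$ and $\tau$, share a random seed, and exchange uncounted control messages in both directions of a link. For any integers $m,b\in[1,n]$, noise level $\nu$, and $N\ge1$, the proposed method needs

$$O\Big(N\Big(\frac{\nu^2}{m\varepsilon^2}+\frac{\tau n^2}{b}\Big)\Big)\ \text{iterations and}\ \ O\big(nN(b+\log m)+n\log n\big)\ \text{transmissions.}$$

We also prove lower bounds for zero-respecting protocols in high dimension. For large $N$, they show that $m=b=1$ is optimal in transmissions and $m=b=n$ is optimal in iterations. They also show that threshold triggers that ignore the current links cannot come close to the first bound. We do not attain both optima with one setting.

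The main new ingredient is a procedure that sums $s$ vectors exactly with $O(n+n\log s)$ transmissions on an adversarial network. We remove the logarithm on average by a tracker that rarely needs a long sum. Several components are borrowed:

- The offer–request handshake comes from SPIN [18].
- The merging of partial sums is in the spirit of fragment merging on static graphs [19].
- The last stage of the summation is random linear network coding [14], [15]. The case $m=b=n$ is simply minibatch gradient descent combined with this tool.
- The tracker is a dyadic form of nested variance reduction [20].

Section 2 describes the model and the method, and Section 3 proves the upper bounds. Section 4 gives a worst-case example, and Section 5 lists the remaining questions.

## 2. Event-Triggered Stochastic Gradient-Tracking Method

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal V=\{1,\dots,n\}$, $n\ge2$, for the set of agents. The problem is

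$$\underset{\mathbf x\in\mathbb R^p}{\text{minimize}}\quad F(\mathbf x)=\frac1n\sum_{i=1}^nf_i(\mathbf x).\tag{1}$$

All agents start at the same point $\mathbf x_0$. At iteration $k=0,1,\dots$, the network is a directed graph $(\mathcal V,\mathcal E_k)$, where $(i,j)\in\mathcal E_k$ means that $i$ can send a vector to $j$. A *window* is a set of iterations $\{a\tau,\dots,(a+1)\tau-1\}$ with $a\in\{0,1,\dots\}$.

**Assumption 1:** Each $\nabla f_i$ is $\ell$-Lipschitz, and $F(\mathbf x_0)-\inf F\le\Delta$ for some $\Delta>0$.

**Assumption 2:** In each window, the union of the graphs is strongly connected. Subject to this condition, $\mathcal E_k$ may depend on everything the agents have done, including their random choices at iteration $k$.

**Assumption 3:** In each iteration, agent $i$ may draw one stochastic gradient of $f_i$ at a point of its choice. Given the past, the draws of different agents are independent and unbiased, and that of agent $i$ has variance at most $\nu_i^2$. We put $\nu^2=\frac1n\sum_i\nu_i^2$.

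The agents know $n$, $\tau$, and their own indices. They share a random seed and use exact arithmetic. After the gradient draws, an iteration has three steps:

1. Each agent sends a *beacon* to its out-neighbors.
2. Each agent may send *requests* back to its in-neighbors.
3. Each edge carries at most one vector in $\mathbb R^p$.

One vector sent over one edge is one *transmission*. Our beacons and requests contain $O(n)$ numbers and carry no costs, samples, or estimates. We do not count them, so the model is intended for large $p$. Remarks 1 and 2 discuss one-way links and shorter beacons.

Algorithm 1 computes a sum. It stores partial sums, called *pieces*, and an agent that has a copy of a piece is a *holder* of it. A transmission is triggered only by the appearance of a link to an agent that lacks the offered vector. The algorithm starts at the beginning of a window.

---

**Algorithm 1** Request-Triggered Summation

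**Require:** An integer $b\in[1,n]$, a nonempty set $\mathcal S\subset\mathcal V$ known to all agents, and a vector $\mathbf z_i$ at each $i\in\mathcal S$.

Initially, each $\mathbf z_i$ is a piece whose only holder is $i$. Let $\kappa$ denote the current number of pieces.

*Merging stage.* While $\kappa>b$, run the following *period* of $n$ windows.

1. Call a piece *active* if it has at most $2n/\kappa$ holders. Each holder of an active piece gets one ticket.
2. In each iteration of the first window, every agent with an unused ticket offers its piece in its beacon. An agent that is offered a piece it does not hold requests it from one of the offering in-neighbors. An agent that receives requests serves exactly one, spends its ticket, and records the pair (sender, receiver). The receiver becomes a holder but gets no ticket for this piece.
3. In the other $n-1$ windows, each beacon lists all records of this period known to its sender.
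4. While some agent holds two pieces, it replaces them by their sum. The sum is a new piece held by this agent alone, and all other copies of the two pieces are erased. Ties are broken by a fixed rule.

*Spreading stage.* Let the remaining pieces be $\mathbf w_1,\dots,\mathbf w_\kappa$, and put $\mathbf w(\mathbf c)=\sum_ac_a\mathbf w_a$ for $\mathbf c\in\mathbb R^\kappa$. Agent $i$ keeps a subspace $U_i\subset\mathbb R^\kappa$ on which it can evaluate $\mathbf w$. Initially, $U_i$ is spanned by the unit vector of the piece it holds, or is $\{0\}$ if it holds none. In each iteration of the next $n+\kappa$ windows:

5. Agent $i$ draws a standard Gaussian vector $\mathbf c_i$ in $U_i$ and puts it in its beacon.
6. Agent $j$ examines its in-neighbors $i$ in turn. If $\mathbf c_i\notin U_j$, it requests $\mathbf w(\mathbf c_i)$ and adds $\mathbf c_i$ to $U_j$. All requests are served.

**Output:** $\mathbf w((1,\dots,1))$.

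---

The optimization proceeds in *rounds* $t=0,1,\dots$. Given a batch size $B\ge1$, each round has

$$R=\tau\lceil2B/\tau\rceil+H\le2B+\frac{33\tau n^2}{b},\qquad H=\tau\lfloor32n^2/b\rfloor\tag{2}$$

iterations. The last $H$ of them are reserved for Algorithm 1, and the others for sampling.

For $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put

$$t^-=t-2^{j(t)},\qquad s_t=m\,8^{j(t)}.$$

Round $t$ is *full* if $t=0$ or $s_t\ge n$. Each occurrence of $\mathbf g_i(\mathbf x)$ below denotes the mean of $B$ new stochastic gradients of $f_i$ at $\mathbf x$.

---

**Algorithm 2** Request-Triggered Stochastic Gradient-Tracking

**Require:** Integers $m,b\in[1,n]$, a batch size $B$, and a step size $\alpha$.

For $t=0,1,\dots$:

1. If round $t$ is full, use Algorithm 1 to compute
$$\mathbf y_t=\frac1n\sum_{i\in\mathcal V}\mathbf g_i(\mathbf x_t).$$
2. Otherwise, draw from the shared seed a new uniformly random set $\mathcal S_t$ of $s_t$ agents. Use Algorithm 1 to compute the sum in
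$$\mathbf y_t=\mathbf y_{t^-}+\frac1{s_t}\sum_{i\in\mathcal S_t}\big(\mathbf g_i(\mathbf x_t)-\mathbf g_i(\mathbf x_{t^-})\big).$$
3. Every agent sets $\mathbf x_{t+1}=\mathbf x_t-\alpha\mathbf y_t$.

The estimate of agent $i$ is $\mathbf x^i_{(k)}=\mathbf x_t$ for $tR\le k<(t+1)R$.

---

## 3. Convergence Analysis

We begin with the summation. By Assumption 2, every nonempty proper subset of $\mathcal V$ has an outgoing edge at some iteration of every window.

**Lemma 1:** Under Assumption 2, the merging stage preserves the sum of the pieces. It ends after at most $30n/b$ periods and makes at most $n+8n\ln|\mathcal S|$ transmissions.

*Proof:* We first check by induction that, at the start of each period, the holder sets are nonempty, disjoint, and known to all agents. This holds initially. In step 3, each record reaches a new agent in every window until all agents have it. All agents can therefore carry out step 4 consistently. That step preserves the sum and ends with disjoint holder sets.

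Consider a period that starts with $\kappa\ge2$ pieces. By disjointness, at least $\kappa/2$ of them are active. The holder set of an active piece is a proper subset of $\mathcal V$, so an edge leaves it during the first window. Suppose that no new copy of this piece has been made before that iteration. Then the tail of the edge still has its ticket, and the head lacks the piece. The head requests the piece from some agent with a ticket, and that agent serves a request. Hence the period has at least $\kappa/2$ transmissions.

Next, we claim that whenever there are $\kappa$ pieces, each has at most $4n/\kappa$ copies. A piece is created with one copy. It gains copies only in a period in which it is active, and then at most one per ticket. If that period starts with $\kappa'$ pieces, the piece reaches at most $4n/\kappa'$ copies. The claim follows because the number of pieces never increases.

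Thus a merge that reduces the number of pieces from $\kappa$ to $\kappa-1$ erases at most $8n/\kappa$ copies. Every transmission creates a new copy, and at most $n$ copies exist at the end of a period. Consequently, consecutive periods that reduce the number of pieces from $\kappa_1$ to $\kappa_2$ make at most

$$n+\sum_{\kappa=\kappa_2+1}^{\kappa_1}\frac{8n}{\kappa}\le n+8n\ln\frac{\kappa_1}{\kappa_2}\tag{3}$$

transmissions. This gives the bound on transmissions.

Finally, let $q=2^ab<n$ with $a\ge0$, and consider $P$ consecutive periods that start with $\kappa\in(q,2q]$. The first $P-1$ of them end with more than $q$ pieces. By (3), they make at most $n+8n\ln2<7n$ transmissions in total. Each makes more than $q/2$, so $P\le14n/q+1\le15n/q$. Summing over $a$ gives at most $30n/b$ periods. □

The next lemma is a real-valued version of the network coding bound in [14], [15]. Its proof adapts the projection argument of [14].

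**Lemma 2:** Under Assumption 2, the spreading stage makes at most $n\kappa$ transmissions. Almost surely, it ends with $U_i=\mathbb R^\kappa$ for all $i$.

*Proof:* Each transmission increases the dimension of one $U_j$, which gives the count.

Let $U_i(k)$ be the subspace at the start of iteration $k$, and let $\mathbf c_i(k)$ be the vector drawn from it. A Gaussian vector lies in a given proper subspace with probability zero. Hence, almost surely, the following holds for all $i$, all $k$, and each of the finitely many spans $W$ of vectors drawn before iteration $k$:

$$U_i(k)\not\subset W\quad\Longrightarrow\quad\mathbf c_i(k)\notin W.\tag{4}$$

Suppose that (4) holds and that some final subspace $U_j$ is orthogonal to a vector $\boldsymbol\mu\ne0$. Let $\mathcal I(k)$ be the set of agents $i$ for which $U_i(k)$ is not orthogonal to $\boldsymbol\mu$. This set is initially nonempty, never shrinks, and never contains $j$. It therefore stays constant throughout at least $\kappa$ of the $n+\kappa$ windows.

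In each such window, an edge $(i,i')$ leaves $\mathcal I(k)$ at some iteration $k$. Since $\mathbf c_i(k)\in U_{i'}(k+1)$, we have $\mathbf c_i(k)\perp\boldsymbol\mu$. We obtain iterations $k_1<\dots<k_\kappa$ and agents $i_a\in\mathcal I(k_a)$ with $\mathbf c_{i_a}(k_a)\perp\boldsymbol\mu$.

The span of the first $a-1$ of these vectors is orthogonal to $\boldsymbol\mu$, so it does not contain $U_{i_a}(k_a)$. By (4), the $\kappa$ vectors are linearly independent. Hence $\boldsymbol\mu=0$, a contradiction. □

The two stages take at most $30n^2/b+n+b\le32n^2/b$ windows. Thus Algorithm 1 almost surely gives the exact sum to every agent within $H$ iterations, using at most

$$n\big(1+b+8\ln|\mathcal S|\big)\tag{5}$$

transmissions. In particular, Algorithm 2 is well defined and has no consensus error.

We now bound the tracking error $\mathbf e_t=\mathbf y_t-\nabla F(\mathbf x_t)$ in terms of the steps $\mathbf d_t=\mathbf x_{t+1}-\mathbf x_t$. All second moments below are finite by induction on $t$.

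**Lemma 3:** Under Assumptions 1–3, for every $T\ge1$,

$$\sum_{t<T}\mathbb E\|\mathbf e_t\|^2\le\frac{4\nu^2T}{mB}+2\ell^2\sum_{t<T}\mathbb E\|\mathbf d_t\|^2.\tag{6}$$

*Proof:* In a full round, $\mathbb E\|\mathbf e_t\|^2\le\nu^2/(nB)$.

In any other round, $\mathbf e_t=\mathbf e_{t^-}+\boldsymbol\eta_t$, where $\boldsymbol\eta_t$ has mean zero given the samples and sets of the earlier rounds. Its variance has two orthogonal parts. The first comes from sampling $s_t$ of the vectors $\nabla f_i(\mathbf x_t)-\nabla f_i(\mathbf x_{t^-})$ without replacement, and each of these has norm at most $\ell\|\mathbf x_t-\mathbf x_{t^-}\|$. The second comes from the gradient noise. Therefore,

$$\mathbb E\|\mathbf e_t\|^2\le\mathbb E\|\mathbf e_{t^-}\|^2+\frac{\ell^2\,\mathbb E\|\mathbf x_t-\mathbf x_{t^-}\|^2}{m8^{j(t)}}+\frac{2\nu^2}{m8^{j(t)}B}.\tag{7}$$

Apply (7) along the chain $t,t^-,(t^-)^-,\dots$ until a full round is reached. The values of $j(\cdot)$ strictly increase along the chain. The noise terms for a given $t$ thus add up to at most

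$$\frac{\nu^2}{nB}+\frac{2\nu^2}{mB}\sum_{j\ge0}8^{-j}\le\frac{4\nu^2}{mB}.$$

The chain is formed by clearing the lowest nonzero binary digits of $t$. A round $u$ with $j(u)=j$ therefore belongs to it only if $u\le t<u+2^j$, which holds for $2^j$ values of $t$. Moreover,

$$\|\mathbf x_u-\mathbf x_{u^-}\|^2\le2^j\sum_{v=u-2^j}^{u-1}\|\mathbf d_v\|^2,$$

and for fixed $j$ these ranges of $v$ are disjoint. After summation over $t<T$, the remaining terms contribute at most

$$\sum_{j\ge0}\frac{\ell^2\,4^j}{m8^j}\sum_{v<T}\mathbb E\|\mathbf d_v\|^2\le2\ell^2\sum_{v<T}\mathbb E\|\mathbf d_v\|^2.$$

This proves (6). □

The following descent inequality is standard; see, for example, [17].

**Lemma 4:** Under Assumption 1,

$$F(\mathbf x_{t+1})\le F(\mathbf x_t)-\frac\alpha2\|\nabla F(\mathbf x_t)\|^2-\Big(\frac1{2\alpha}-\frac\ell2\Big)\|\mathbf d_t\|^2+\frac\alpha2\|\mathbf e_t\|^2.\tag{8}$$

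*Proof:* Smoothness gives $F(\mathbf x_{t+1})\le F(\mathbf x_t)-\alpha\langle\nabla F(\mathbf x_t),\mathbf y_t\rangle+\frac\ell2\|\mathbf d_t\|^2$. Substitute $2\langle\nabla F(\mathbf x_t),\mathbf y_t\rangle=\|\nabla F(\mathbf x_t)\|^2+\|\mathbf y_t\|^2-\|\mathbf e_t\|^2$ and $\mathbf d_t=-\alpha\mathbf y_t$. □

We can now state the main result, with the same error measure as in [1].

**Theorem 1:** Let Assumptions 1–3 hold in the communication model of Section 2. Let $m,b\in[1,n]$ and $B\ge1$ be integers, and let $0<\alpha\le1/(2\ell)$. Then, for every $K\ge1$, Algorithm 2 satisfies

$$\frac1{nK}\sum_{i=1}^n\sum_{k=0}^{K-1}\mathbb E\|\nabla F(\mathbf x^i_{(k)})\|^2\le\frac{2\Delta R}{\alpha K}+\frac{8\nu^2}{mB}.\tag{9}$$

Almost surely, the number of transmissions in the whole network during these $K$ iterations is at most

$$n\lceil K/R\rceil\,(b+8\ln m+18)+8n\ln n.\tag{10}$$

*Proof:* Put $T=\lceil K/R\rceil$. Sum (8) over $t<T$, take expectations, and insert (6). The coefficient of $\sum_t\mathbb E\|\mathbf d_t\|^2$ is $-(\frac1{2\alpha}-\frac\ell2-\alpha\ell^2)$, which is nonpositive. Hence

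$$\sum_{t<T}\mathbb E\|\nabla F(\mathbf x_t)\|^2\le\frac{2\Delta}\alpha+\frac{4\nu^2T}{mB}.\tag{11}$$

The left side of (9) is at most $R/K$ times the left side of (11). If $K\ge R$, then $TR\le2K$, and (9) follows. If $K<R$, every estimate equals $\mathbf x_0$, and (9) follows from $\|\nabla F(\mathbf x_0)\|^2\le2\ell\Delta$.

Round $0$ has $n$ contributors. Round $t\ge1$ has at most $m8^{j(t)}$, whether or not it is full. Also,

$$\sum_{1\le t<T}j(t)\le\sum_{a\ge1}T/2^a=T.$$

Summing (5) over the rounds and using $8\ln8<17$ gives (10). □

The steady-state error in (9) can be made arbitrarily small through $B$, and the condition on $\alpha$ does not involve the network. For $\alpha=1/(2\ell)$ and $B=\max\{1,\lceil\nu\sqrt{K/(m\ell\Delta)}\rceil\}$, the right side of (9) is at most

$$16\,\nu\sqrt{\frac{\ell\Delta}{mK}}+\frac{140\,\ell\Delta\,\tau n^2}{bK}.\tag{12}$$

With $m=n$, this is the $O(1/\sqrt K)$ rate of [1] with linear speedup.

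For a target $\varepsilon$ with $N=\ell\Delta/\varepsilon^2\ge1$, choose

$$\alpha=\frac1{2\ell},\qquad B=\max\Big\{1,\Big\lceil\frac{16\nu^2}{m\varepsilon^2}\Big\rceil\Big\},\qquad K=\lceil8N\rceil R.$$

Then (9) is at most $\varepsilon^2$, and (2) and (10) give the bounds announced in Section 1. Table 1 lists three cases.

**Table 1** Cost of reaching error $\varepsilon^2$ under the hypotheses of Theorem 1, up to absolute constants.

| $m$ | $b$ | Iterations | Transmissions |
|---|---|---|---|
| $1$ | $1$ | $N(\nu^2/\varepsilon^2+\tau n^2)$ | $nN+n\log n$ |
| $n$ | $\lceil\log_2n\rceil$ | $N(\nu^2/(n\varepsilon^2)+\tau n^2/\log n)$ | $nN\log n$ |
| $n$ | $n$ | $N(\nu^2/(n\varepsilon^2)+\tau n)$ | $n^2N$ |

**Remark 1** (one-way links): For $b=n$, the merging stage is empty. If every agent broadcasts $(\mathbf c_i,\mathbf w(\mathbf c_i))$ in every iteration of the spreading stage, the subspaces evolve as before. Thus (9) holds without any backward signal, with at most $2n^2\tau$ broadcasts per round.

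On a fixed strongly connected digraph of diameter $D$, as in [1], one can instead sum along a prearranged shortest-path in-tree and return the result along an out-tree. The proof of (9) uses only the exact sum, so it then holds with $H=2D$ and $2(n-1)$ transmissions per round.

**Remark 2** (short beacons): For $b=1$, beacons of $O(\log n)$ bits suffice. In step 3, flood the records one sender at a time, each for $n-1$ windows. In the spreading stage, forward the single remaining piece on request. This multiplies $H$ by at most $n$ and leaves the bound (5) unchanged.

## 4. Worst-Case Example

Let $\mathbf x_0=0$. As in [3], [21], a protocol is *zero-respecting* if each agent's queries, transmitted vectors, and estimates use only coordinates that have been nonzero in a gradient it computed or a vector it received. A received vector can be forwarded from the next iteration on. Control messages are unrestricted. Algorithm 2 is zero-respecting, as is every method that forms linear combinations of available vectors.

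A protocol is *blind* if, in each iteration $k$, each agent decides whether to broadcast a vector before learning anything about $\mathcal E_k$. Threshold rules of the kind used in [1] are blind.

Part (a) below adapts the known path construction of [3]. Part (b) uses the silent-agent argument familiar from dynamic networks; compare [16].

**Theorem 2:** There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $\tau\ge1$, and $N=\ell\Delta/\varepsilon^2\ge C$. Then there are costs satisfying Assumption 1, in dimension $p=\Theta(N)$ and with exact gradients, such that:

(a) On one predetermined sequence of undirected graphs satisfying Assumption 2, every zero-respecting protocol needs at least $cn\tau N$ iterations and $cnN$ transmissions before any estimate satisfies $\|\nabla F\|\le2\varepsilon$. The transmission bound also holds on a fixed path.

(b) There is a rule for choosing undirected graphs that satisfy Assumption 2, depending on the agents' current decisions, under which every blind zero-respecting protocol needs at least $cn^2\tau N$ broadcasts before any estimate satisfies $\|\nabla F\|\le2\varepsilon$.

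*Proof:* We use the function of Carmon et al. [21]. Let $\Psi(u)=0$ for $u\le\frac12$ and $\Psi(u)=\exp(1-(2u-1)^{-2})$ otherwise. Let $\Phi(u)=\sqrt e\int_{-\infty}^ue^{-v^2/2}dv$. Define $h=\sum_{j=1}^p\varphi_j$, where

$$\varphi_1(\mathbf x)=-\Psi(1)\Phi(x_1),\qquad\varphi_j(\mathbf x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\quad(j\ge2).$$

By [21, Lemmas 1–3], $\Psi$, $\Phi$, and their first two derivatives are bounded, $h(0)-\inf h\le12p$, and $\|\nabla h(\mathbf x)\|>1$ whenever $x_p=0$.

Let $h_{\rm o}$ and $h_{\rm e}$ be the sums of the $\varphi_j$ over odd and even $j$. Within each sum, the terms involve disjoint coordinates. Both sums are therefore $\ell_0$-smooth for an absolute constant $\ell_0$.

Take disjoint groups $\mathcal V_{\rm o}$ and $\mathcal V_{\rm e}$ of $a=\lfloor n/3\rfloor\ge n/5$ agents each. Call the other $r\ge n/3$ agents *relays*. Put $L=\ell/(5\ell_0)$ and $p=\lfloor N/(240\ell_0)\rfloor$, and choose $C$ so that $p\ge2$. For $i\in\mathcal V_{\rm o}$, set

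$$f_i(\mathbf x)=\frac na\cdot\frac{4\varepsilon^2}{L}\,h_{\rm o}\Big(\frac{L\mathbf x}{2\varepsilon}\Big).$$

Use $h_{\rm e}$ in the same way on $\mathcal V_{\rm e}$, and set $f_i=0$ on the relays. Each $f_i$ is $\ell$-smooth, and $F(0)-\inf F\le48p\varepsilon^2/L\le\Delta$. Moreover, $\|\nabla F(\mathbf x)\|>2\varepsilon$ whenever $x_p=0$.

Let $\pi_i$ be the largest coordinate available to agent $i$, initially $0$, and let $J=\max_i\pi_i$. Since $\Psi(0)=\Psi'(0)=0$, a query can raise $\pi_i$ only to $\pi_i+1$, and only if $i$ belongs to the group with the parity of $\pi_i+1$.

Call the time during which $J=j$ *phase* $j$. When phase $j\ge1$ begins, coordinate $j$ is available only in the group with the parity of $j$. The phase cannot end before this coordinate reaches the other group. All phases $1,\dots,p-1$ must end before an estimate can have $\|\nabla F\|\le2\varepsilon$.

(a) Arrange the agents on a path in the order $\mathcal V_{\rm o}$, relays, $\mathcal V_{\rm e}$. Each phase needs more than $r$ transmissions, at distinct iterations. If the path is present only in the last iteration of each window, these transmissions lie in distinct windows. This gives at least $(p-1)r$ transmissions and $(p-1)r\tau$ iterations.

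(b) Let $\mathcal I$ consist of the group with the parity of $J$ and all agents with $\pi_i=J$. Then $|\mathcal I|\ge a$ at all times.

In each window, select the first iteration at which some agent of the current set $\mathcal I$ is silent. If there is none, select the last iteration. At the selected iteration, use a path that lists $\mathcal I$ first, then the relays outside $\mathcal I$, and then the remaining agents. If $\mathcal I$ has a silent agent, place it last within $\mathcal I$. Use no edges at the other iterations. Assumption 2 is satisfied.

In a window, transmissions add at most one agent to $\mathcal I$. They do so only if all current members of $\mathcal I$ broadcast at every iteration of that window, which costs at least $a\tau$ broadcasts. In each phase, all $r$ relays join $\mathcal I$ before any agent of the other group does. The total is therefore at least $(p-1)ra\tau$ broadcasts. □

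If a protocol makes the left side of (9) at most $\varepsilon^2$, Markov's inequality shows that it has an estimate with $\|\nabla F\|\le2\varepsilon$ with probability at least $3/4$. Theorem 2 then bounds its number of iterations and its expected communication from below.

We also use the result of Arjevani et al. [22]: when $N$ exceeds an absolute constant, a zero-respecting algorithm needs $\Omega(N\nu^2/\varepsilon^2)$ stochastic gradients in the worst case to return a point with $\mathbb E\|\nabla F\|\le\varepsilon$. Taking all $f_i$ equal shows that $n$ agents need $\Omega(N\nu^2/(n\varepsilon^2))$ iterations.

For zero-respecting protocols with unrestricted dimension, $n\ge3$, and $N$ above an absolute constant, we obtain the following worst-case complexities:

- The number of transmissions is $\Theta(nN)$ when $N\ge\log n$. Linear speedup costs at most an additional factor $O(\log n)$.
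- The number of iterations is $\Theta(N(\nu^2/(n\varepsilon^2)+n\tau))$.
- The number of broadcasts of blind protocols is $\Theta(n^2\tau N)$, where the upper bound is given by Remark 1.

## 5. Conclusion

We extended the guarantee of [1] from a fixed doubly stochastic graph to adversarial directed networks that are connected over windows, and added a bound on the number of vector transmissions. For indexed agents with a two-way control channel, this bound is optimal among zero-respecting protocols in the regime of Section 4. It is within a factor $O(\log n)$ of optimal when linear speedup is required.

Our bounds do not include control traffic, and the schedule does not speed up when a changing network happens to mix quickly. It remains open whether the factor $\log n$ is necessary for linear speedup, and whether one protocol can be optimal in both iterations and transmissions.
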